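# Tight Bounds on the Chain Length of AFK-MC² Seeding for $k$-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

AFK-MC² seeds $k$-Means by replacing each sampling step of k-means++ with a Markov chain of length $m$. Its known guarantee says how long the chains may need to be, but not how short they can be. We show that on every data set its expected cost is at most $(2\ln k+9)\,\mathrm{OPT}+(4\ln 2)\,\mathrm{Var}/m$. We construct data sets with $\mathrm{OPT}=0$ that attain the second term, including its constant, as $k,m\to\infty$. For data with $\mathrm{Var}/\mathrm{OPT}\le\beta$, where $\beta=O(k)$, we determine the whole trade-off. As $m,\beta\to\infty$, the worst-case approximation ratio is
$$(1+o(1))\,\frac{2\beta}{m}\,\ln\!\big(2+2\beta^{m/\beta}\big).$$
For $\beta=\Theta(k)$, the critical chain length is therefore $k/\log k$, whereas the original analysis asks for $k\log k$.

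## 1 Introduction

k-means++ (Arthur & Vassilvitskii, 2007) chooses initial centers by $D^2$-sampling and reads the whole data set once per center. AFK-MC² (Bachem et al., 2016b) reads it only once. It then draws each center from a Metropolis-Hastings chain of length $m$, so $m$ controls both running time and quality.

Bachem et al. prove two guarantees. Chains of length $1+\frac8\epsilon\log\frac{4k}\epsilon$ give expected cost $O(\log k)\,\mathrm{OPT}+\epsilon\,\mathrm{Var}$. If $\mathrm{Var}/\mathrm{OPT}=O(k)$, chains of length $\Theta(k\log k)$ give an $O(\log k)$-approximation. Their argument makes the chains so long that probably none of them fails while the cost is large. It leaves open what happens when many chains fail, and it gives no lower bound.

**Our contributions.** We determine how far these two guarantees can be improved for AFK-MC². Specifically, we

(1) prove that $m\ge(4\ln2)/\epsilon$ gives additive error $\epsilon\,\mathrm{Var}$ on every data set, with multiplicative factor $2\ln k+9$,

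(2) show that the constant $4\ln 2$ is optimal as $k,m\to\infty$, whatever multiplicative factor is allowed,

(3) find the asymptotically exact worst-case ratio in terms of $m$ and a bound $\beta=O(k)$ on $\mathrm{Var}/\mathrm{OPT}$, as $m,\beta\to\infty$, and

(4) extend the upper bounds to seeding by rejection sampling.

The lower bounds concern AFK-MC² itself and do not restrict other algorithms.

## 2 Background and related work

Let $\mathcal X$ consist of $n\ge k\ge2$ points in $\mathbb R^d$, not all equal. Repeated points are allowed. For $Y\subseteq\mathcal X$ and a set of centers $C$, write $\phi_C(Y)=\sum_{x\in Y}\mathrm d(x,C)^2$. Let $\mathrm{OPT}$ be the least value of $\phi_C(\mathcal X)$ over $k$ centers in $\mathbb R^d$. Let $\mathrm{Var}=\sum_x\|x-\mu(\mathcal X)\|^2$, where $\mu$ denotes the mean.

**$D^2$-sampling.** Given $C$, this rule picks $x$ with probability $p(x)=\mathrm d(x,C)^2/\phi_C(\mathcal X)$. k-means++ picks a uniform first center $c_1$ and then applies the rule $k-1$ times. The cost $V=\phi_{c_1}(\mathcal X)=\mathrm{Var}+n\|c_1-\mu(\mathcal X)\|^2$ of the first center satisfies
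$$V\ge\mathrm{Var},\qquad \mathbb E[V]=2\,\mathrm{Var}.\tag{1}$$

**AFK-MC².** The algorithm picks a uniform $c_1$ and computes the proposal distribution
$$q(x)=\frac{\mathrm d(x,c_1)^2}{2V}+\frac1{2n}.$$
Each of its $k-1$ iterations draws $m$ independent points from $q$. The first is the initial state. Each later point $y$ replaces the current state $x$ with probability
$$\min\Big\{1,\ \frac{\mathrm d(y,C)^2\,q(x)}{\mathrm d(x,C)^2\,q(y)}\Big\},$$
with any convention for $0/0$. The last state joins $C$. The iterations take time $O(mk^2d)$ in total. Throughout, we write $\lambda=m/(2V)$.

**Guarantees for fast seeding.** Markov chain seeding was introduced by Bachem et al. (2016a), with a uniform proposal and assumptions on the data. Shah et al. (2025) use rejection sampling instead. Their additive error decays exponentially once the number of trials exceeds order $(\mathrm{Var}/\mathrm{OPT})\log k$, but their bound is uninformative below that point. Cohen-Addad et al. (2020) and Shah et al. (2026) combine rejection sampling with approximate nearest neighbor search. Grunau & Rozhoň (2020) use Markov chains for clustering with outliers and prove a query lower bound for that problem.

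**Other related work.** For exact k-means++, Makarychev et al. (2020) prove the ratio $5(\ln k+2)$. Kaplan & Naori (2026) lower the leading constant to about $2.618$. Reddy (2026) determines the ratio exactly, and it is $2\ln k+O(1)$.

We use Dasgupta's (2013) method of charging a wasted draw the average cost of an uncovered cluster. We also use Reddy's idea that later draws repair a badly placed center. Lemmas 4 and 5 adapt his argument to failing samplers and more general charges, so the constant $2$ for exact sampling is his. Our hard instances extend the k-means++ instance, found in both of these 2026 analyses, that has one large cluster and many isolated points. The new ingredients are the sharp accounting of failed chains, a second-moment bound for wasted draws, and the matching constructions.

## 3 The worst case of AFK-MC²

Let $C$ denote the output of AFK-MC² with chain length $m$.

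**Theorem 1.** *For every data set, every $k\ge2$ and every $m\ge1$,*
$$\mathbb E[\phi_C(\mathcal X)]\le(2\ln k+9)\,\mathrm{OPT}+\frac{4\ln2}{m}\,\mathrm{Var}.$$

The chain length needed for a given additive error thus does not depend on $k$. For $k=2000$ and $\epsilon=0.01$, Theorem 1 asks for $278$ steps, while the original bound asks for more than $10{,}000$. The next result shows that the additive term cannot be lowered.

**Theorem 2.** *For every $\eta>0$ and all sufficiently large $k$ and $m$, there is a data set with $\mathrm{OPT}=0$ and $\mathrm{Var}>0$ on which*
$$\mathbb E[\phi_C(\mathcal X)]\ge\frac{4\ln2-\eta}{m}\,\mathrm{Var}.$$

The two terms of Theorem 1 interact. A draw wasted by $D^2$-sampling keeps the cost high, and a high cost makes later chains less likely to fail. To describe this, let $\mathcal R(k,m,\beta)$ be the supremum of $\mathbb E[\phi_C(\mathcal X)]/\mathrm{OPT}$ over data sets, in any dimension, with $\mathrm{Var}\le\beta\,\mathrm{OPT}$. Define
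$$\rho(m,\beta)=\frac{2\beta}m\ln\!\big(2+2\beta^{m/\beta}\big).$$

**Theorem 3.** *Fix a constant $M$ and suppose that $\beta\le Mk$.*

*(i) As $\beta\to\infty$, uniformly in $k$ and $m\ge1$,*
$$\mathcal R(k,m,\beta)\le\big(1+O(1/\sqrt{\ln\beta})\big)\,\rho(m,\beta).$$

*(ii) As $\min\{m,\beta\}\to\infty$, uniformly in $k$,*
$$\mathcal R(k,m,\beta)\ge(1-o(1))\,\rho(m,\beta).$$

With $m=x\beta/\ln\beta$, the formula reads $\rho=2\ln\beta\cdot\ln(2+2e^x)/x$. It is asymptotic to $(4\ln2)\beta/m$ as $x\to0$ and to $2\ln\beta$ as $x\to\infty$. Taking $\beta=m=k$ shows that the leading constant $2$ in Theorem 1 is also optimal. The formula further identifies the critical chain length.

**Corollary 1.** *Let $\beta=\Theta(k)$ and $k,m\to\infty$. Then $\mathcal R=O(\log k)$ if and only if $m=\Omega(k/\log k)$. Moreover, $\mathcal R=(2+o(1))\ln k$ if and only if $m=\omega(k/\log k)$.*

In this setting, an $O(\log k)$-approximation therefore takes time $O(k^3d/\log k)$ after preprocessing. The original bound is $O(k^3d\log k)$.

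### 3.1 Proof sketch for Theorems 1 and 3

The full proofs of the upper bounds are in Appendices A and B. They use only one property of the chain.

**Lemma 1.** *Suppose that $c_1\in C$ and $\phi=\phi_C(\mathcal X)>0$. The next iteration adds each point $x$ with probability at least $(1-e^{-\lambda\phi})\,p(x)$.*

We may therefore view an iteration as an exact $D^2$-draw, except that with probability $e^{-\lambda\phi}$ it *times out*. An optimal cluster stays uncovered for each timeout, and for each *repeat*, meaning a draw in a cluster that is already covered.

Suppose first that there are no repeats and that every uncovered cluster costs $a$. With $u$ clusters left, a timeout has probability $(e^{\lambda a})^{-u}$. The corank of a random matrix over a field with $e^{\lambda a}$ elements follows the same rule as rows are added. The kernel of a random square matrix has expected size below $2$. This suggests that the final cost satisfies $\mathbb E[e^{\lambda\phi}]\le2$, so that its mean is at most $(\ln2)/\lambda$. Lemma 3 proves this bound on the mean loss from timeouts for unequal and shrinking costs. Averaging with (1) gives $4\ln2$.

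If earlier repeats have already committed us to a loss $z\ge0$, the bound becomes
$$F_\lambda(z)=\frac1\lambda\ln\big(1+e^{\lambda z}\big).$$
For Theorem 3, we split the run into an early phase, where timeouts are negligible, and a late phase, where repeats are negligible. A second-moment estimate lets us replace $z$ by $2\ln\beta\cdot\mathrm{OPT}$. The worst distribution of $V$ allowed by (1) then yields
$$\rho(m,\beta)=F_{\lambda_0}(2\ln\beta)+\frac{\ln2}{\lambda_0},\qquad \lambda_0=\frac m{2\beta}.\tag{2}$$

We use the following facts for $z\ge0$, all checked by differentiation.

- $F_\lambda(z)$ is increasing and $1$-Lipschitz in $z$, and concave as a function of $z^2$.
- $\max\{z,(\ln2)/\lambda\}\le F_\lambda(z)\le z+(\ln2)/\lambda$.
- $F_\lambda(z)$ is nonincreasing in $\lambda$, while $\lambda F_\lambda(z)$ and $F_\lambda(z)-(\ln2)/\lambda$ are nondecreasing in $\lambda$.

### 3.2 Extension to other seeding algorithms

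Theorems 1 and 3(i) hold for any algorithm that starts from a uniform center and satisfies Lemma 1. One example is RS-k-means++ (Shah et al., 2025) with $m$ trials per center, since each trial accepts $x$ with probability $\mathrm d(x,C)^2/(2V)$.

Another is k-means++, which satisfies Lemma 1 for every $m$. Its ratio is therefore at most $(2+o(1))\ln\beta$ when $\beta=O(k)$ and $\beta\to\infty$, however large $k$ is.

## 4 Worst-case data sets

This section proves Theorems 2 and 3(ii).

**Construction.** The parameters are $k\ge3$, $a>0$, $\psi\ge0$, $\Gamma>2\psi$ and a rational $\nu\in(0,1)$. For a large $N$ with $\nu N$ an integer, place three groups in orthogonal subspaces.

- The *core* consists of the $N'=(1-\nu)N$ vertices of a regular simplex centered at the origin, with squared norms summing to $\psi$.
- The *side group* consists of $\nu N$ copies of a point of squared norm $\Gamma/(\nu N')$.
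- The *satellites* are $k-2$ orthogonal vectors of squared norm $a$. Put $W=(k-2)a$.

The core attracts repeats, the side group controls the distribution of $V$, and the satellites are the clusters that get missed.

We always let $N\to\infty$ first, with all other parameters fixed. Then $\mathrm{Var}\to\psi+\Gamma+W$. Also $\mathrm{OPT}\to\psi$: the obvious partition costs $\psi$, and any $j$ core points cost $(j-1)\psi/(N'-1)$ around their mean. The first center lies in the core or the side group with limiting probabilities $1-\nu$ and $\nu$. The corresponding limits of $V$ are
$$V_{\rm core}=W+2\psi+\frac{\Gamma+\nu\psi}{1-\nu},\qquad V_{\rm side}=W+\psi+\frac\Gamma\nu.$$

**Lemma 2.** *Condition on either location of $c_1$, and let $\lambda=m/(2V)$ for the corresponding limit $V$. Put*
$$\ell=\ln\frac W{\psi+1/\lambda},\qquad F=F_\lambda(2\psi\ell).$$
*Along any sequence of parameters with $\ell\to\infty$ and $a/F\to0$, the expected final cost is at least $(1-o(1))F$.*

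*Proof.* Call an iteration a *miss* if it adds no new satellite. Suppose that $i$ satellites are unchosen, and put $x=ia$. As $N\to\infty$, their cost tends to $x$ and their $q$-mass tends to $x/(2V)$.

Since $\Gamma>2\psi$, every unchosen core point costs at least $2\psi/(N'-1)$ for large $N$. The core thus costs at least $2\psi$ in the limit. A miss occurs if no unchosen satellite is proposed, or if an exact draw in the sense of Lemma 1 lands elsewhere. Hence, in the limit and for every history,
$$\Pr[\text{miss}]\ge\max\Big\{\Big(1-\frac x{2V}\Big)^m,\ (1-e^{-\lambda x})\frac{2\psi}{x+2\psi}\Big\}.\tag{3}$$
The errors vanish uniformly as $N\to\infty$ and there are only $k-1$ iterations, so we may ignore them.

Fix $\eta\in(0,1/4)$ and set
$$K=\ln\frac4\eta,\quad \lambda'=\frac\lambda{1-\eta},\quad z=2(1-\eta)\psi\ell,\quad x_0=F_{\lambda'}(z)=(1-\eta)F,\quad x_1=x_0+\frac K\lambda.$$
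Then $x_1+2\psi=O(\ell e^{-\ell}W)=o(W)$, and $W\le V$. By (3), the odds $\Pr[\text{miss}]/\Pr[\text{no miss}]$ are eventually at least
$$g(x)=\begin{cases}1/(e^{\lambda'x}-1),&x_0\le x\le x_1,\\ (1-\eta/4)\,2\psi/(x+2\psi),&x_1<x\le W.\end{cases}$$
Put $g=0$ below $x_0$. Both pieces are nonincreasing and at most $1$. Using $\lambda'x_0\ge\ln2$, we get
$$\int_{x_0}^{x_1}g=x_0-z+\frac{\ln(1-e^{-\lambda'x_1})}{\lambda'}\ge(1-\eta)x_0-z.$$
For large $\ell$ we also have
$$\int_{x_1}^Wg\ge(1-\eta/4)\,2\psi\,(\ell-\ln\ell-O(1))\ge z.$$
It follows that $\sum_ig(ia)\ge(1-\eta)x_0/a-2$, which tends to infinity.

Consider the chain that starts at level $k-2$, stays at level $i$ with odds $g(ia)$, and otherwise moves down by one. The number of unchosen satellites can be coupled to stay at or above this chain. The chain's numbers of stays at different levels are independent geometric variables, with means $g(ia)$ and variances at most $2g(ia)$.

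Let $j=\lfloor(1-2\eta)x_0/a\rfloor$. By Chebyshev's inequality, with probability $1-o(1)$ there are at least $j+1$ stays, all at levels $j$ or higher. Getting below level $j$ then takes at least $(k-1-j)+(j+1)=k$ iterations, but only $k-1$ are available. So at least $j$ satellites remain, at cost at least $ja\ge(1-3\eta)F-a$. Since $\eta$ was arbitrary, the lemma follows. $\square$

*Proof of Theorem 2.* Take $\psi=0$, $\Gamma=1$, $\nu=1/2$ and $W=\sqrt{\min\{k,m\}}/m$. Then $\mathrm{OPT}=0$. As $k,m\to\infty$, we have $\mathrm{Var}\to1$, and $V\to2$ for both locations of $c_1$. Moreover $\lambda W\to\infty$ and $\lambda a\to0$. Lemma 2 applies with $F=(\ln2)/\lambda=(4\ln2+o(1))/m$. $\square$

*Proof of Theorem 3(ii).* Fix a small rational $\epsilon>0$. Take $\psi=1$, $\nu=\epsilon$, $\Gamma=(1-2\epsilon)\beta$ and $W=\epsilon\beta$. For large $\beta$ and $N$ we have $\mathrm{OPT}\le1$ and $\mathrm{Var}\le\beta\,\mathrm{OPT}$.

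Put $L=\ln\beta$. Both limits of $V$ are $\Theta(\beta)$, so $\ell=L-\ln(1+\beta/m)+O(1)\to\infty$. Since $F_\lambda$ is $1$-Lipschitz and $F_\lambda(2L)=\Omega(L+\beta/m)$, we have $F=(1+o(1))F_\lambda(2L)$. Finally, $\beta\le Mk$ gives $a=O(1)$, so Lemma 2 applies.

The bound $V_{\rm core}\ge(1-2\epsilon)\beta$ shows that a start in the core contributes at least
$$(1-o(1))(1-\epsilon)(1-2\epsilon)\,F_{\lambda_0}(2L)$$
to the expected cost. The bound $\nu V_{\rm side}\ge(1-2\epsilon)\beta$ shows that a start in the side group contributes at least $(1-o(1))(1-2\epsilon)(\ln2)/\lambda_0$. By (2), the sum is at least $(1-3\epsilon-o(1))\rho$. Now let $\epsilon\to0$. $\square$

## 5 Conclusion

For large $k$ and small $\epsilon$, AFK-MC² needs chains of length $(4\ln2+o(1))/\epsilon$ to guarantee additive error $\epsilon\,\mathrm{Var}$. When $\mathrm{Var}/\mathrm{OPT}\le\beta=O(k)$, its asymptotic worst-case ratio follows one explicit curve, with a transition at $m\approx\beta/\ln\beta$. For $\beta$ much larger than $k$, Theorem 1 still applies, but we have not determined the shape of the transition.

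## A Proof of Theorem 1

We analyze one chain, then bound the losses from timeouts and from repeats. Here $C$ denotes the current centers. We condition on $c_1$ unless we say that we average over it.

**A single chain.** The following is the standard minorization argument for independence samplers.

*Proof of Lemma 1.* Put $\zeta=\phi/(2V)$. Since $\mathrm d(x,C)\le\mathrm d(x,c_1)$, we have $q\ge\zeta p$. If $p(y)>0$, the chain moves from any $x$ to $y$ with probability at least $\min\{q(y),\,p(y)q(x)/p(x)\}\ge\zeta p(y)$.

The distribution $p$ is stationary. So if the law of one state is at least $\alpha p$, the law of the next is at least $(\alpha+(1-\alpha)\zeta)p$. The law of the $m$-th state is therefore at least $(1-(1-\zeta)^m)p\ge(1-e^{-\lambda\phi})p$. $\square$

**Bookkeeping.** By Lemma 1 we can label the iterations as follows. With probability $\delta=e^{-\lambda\phi}$ an iteration is a *timeout*, and it adds a point from some residual distribution. Otherwise it is an *exact draw*. An exact draw at $x$ has probability $\tau\,\mathrm d(x,C)^2$, where $\tau=(1-\delta)/\phi$. We put $\tau=0$ if $\phi=0$.

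Fix an optimal partition into $k$ nonempty clusters, and let $\psi_P$ be the optimal cost of cluster $P$. A cluster is *covered* once it has received $c_1$ or an exact draw, and *open* until then. A *repeat* is an exact draw in a cluster that is already covered. At any time, let

- $r$ be the number of iterations left,
- $w$ and $t$ be the numbers of repeats and timeouts so far,
- $u=r+w+t$ be the number of open clusters, and
- $v=(v_Q)$ be the vector of costs $\phi_C(Q)$ of the open clusters.

Put $U=\sum_Qv_Q$, $a=U/u$ and $a_2=\sum_Qv_Q^2/u$, with $a=a_2=0$ if $u=0$. A subscript $-Q$ means that coordinate $Q$ is deleted and the others are unchanged. Actual costs can only fall.

If $\Phi$ is symmetric and nondecreasing in each coordinate, then $\Phi(v_{-Q})$ and $v_Q$ are oppositely ordered. Chebyshev's sum inequality gives
$$\sum_Qv_Q\,\Phi(v_{-Q})\le\frac Uu\sum_Q\Phi(v_{-Q}).\tag{4}$$
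In particular, $a$ and $a_2$ are supermartingales. Neither can increase at a repeat. Now consider the repeats, in one cluster or in all, between two stopping times. For $b\in\{a,a_2\}$, optional stopping after each repeat gives
$$\mathbb E[(\text{number of these repeats})\cdot b_{\rm end}]\le\mathbb E\sum_{\text{these repeats}}b,\tag{5}$$
where each summand is evaluated just before its repeat.

We cite one result (Makarychev et al., 2020, Lemma 4.1). For any centers $C$ with $\phi_C(P)>0$, adding a point of $P$ drawn proportionally to $\mathrm d(\cdot,C)^2$ leaves $P$ with expected cost at most $5\psi_P$. Let $H$ be the cost of the covered clusters. It follows that
$$\tilde H=H+5\sum_{P\text{ open}}\psi_P\tag{6}$$
is a supermartingale. A uniform center in $P$ has mean cost $2\psi_P$, so the initial value of $\tilde H$ averages to at most $5\,\mathrm{OPT}$ over $c_1$.

**The loss from timeouts.** For a set $S$ of open clusters, write $v(S)=\sum_{Q\in S}v_Q$.

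**Lemma 3.** *Let $\kappa,\Lambda>0$, and let $\sigma\le\sigma'$ be stopping times. Suppose that $\delta\le\kappa e^{-\Lambda U}$ in every iteration between them. Let $s$ be a counter that has a value in $\{0,\dots,u-r\}$ at time $\sigma$ and increases by one at each timeout. Then, given the history at $\sigma$,*
$$\mathbb E[(sa)_{\sigma'}]\le\frac1\Lambda\,\mathbb E_S\ln\big(\kappa+e^{\Lambda v(S)}\big),$$
*where $S$ is a uniformly random set of $s$ open clusters at time $\sigma$.*

*Proof.* Rescale the costs so that $\Lambda=1$. The inequality $s+r\le u$ persists. For uniformly random disjoint sets $S,T$ of open clusters, of sizes $s$ and $r$, define
$$\Phi_{s,r}(v)=\mathbb E_{S,T}\ln\big(e^{v(S)}+\kappa-\kappa e^{-v(T)}\big).$$
This lies between $sa$ and $\mathbb E_S\ln(\kappa+e^{v(S)})$. It thus suffices to show that it is a supermartingale.

The function is symmetric and nondecreasing, so we may ignore decreases in costs. A repeat changes it to $\Phi_{s,r-1}(v)$. Covering $Q$ changes it to $\Phi_{s,r-1}(v_{-Q})$. By (4), the mean of this value over the cluster covered is at most its uniform average over $Q$, which is again $\Phi_{s,r-1}(v)$. The expected new value is therefore at most
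$$\delta\,\Phi_{s+1,r-1}(v)+(1-\delta)\,\Phi_{s,r-1}(v).$$
To generate this mixture, draw $(S,T)$, remove a uniform $Q$ from $T$, and add it to $S$ with probability $\delta$. Given $S,T,Q$, the argument of the logarithm changes in expectation by
$$(e^{v_Q}-1)\big(\delta e^{v(S)}-\kappa e^{-v(T)}\big).$$
This is nonpositive because $v(S)+v(T)\le U$. Concavity of the logarithm completes the proof. $\square$

**The loss from repeats.** This part follows Reddy (2026) in pairing badly placed and well placed points, and in using a price and a clock.

For $y\in P$, let
$$\Delta(y)=\phi_y(P)-2\psi_P=|P|\,\|y-\mu(P)\|^2-\psi_P.$$
Then $\sum_{y\in P}\Delta(y)=0$ and $\Delta\ge-\psi_P$. Call $y$ *inner* if $\Delta(y)\le0$ and *outer* otherwise. If $P$ has outer points, put
$$\omega(x)=\frac{\max\{-\Delta(x),0\}}{\psi_P}\in[0,1],\qquad R(y)=\sum_{x\in P}\omega(x)\|x-y\|^2.$$
Note that $R(y)>0$ for outer $y$. For $b,h\ge0$, define
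$$G_y(b,h)=\begin{cases}\Delta(y)\,h,&y\text{ inner},\\ \Delta(y)\big(\frac1h+\frac{R(y)}{2b}\big)^{-1},&y\text{ outer},\end{cases}$$
where the second expression is $0$ if $bh=0$. In both cases $G_y\le\Delta(y)h$.

**Lemma 4.** *For any nonempty $C$ and any $b,h\ge0$, we have $\sum_{y\in P}\mathrm d(y,C)^2\,G_y(b,h)\le2\psi_Pb$.*

*Proof.* We may assume that $b,h>0$ and that outer points exist. For outer $y$ and any $x$, the triangle and Cauchy-Schwarz inequalities give
$$\mathrm d(y,C)^2\le\Big(h\,\mathrm d(x,C)^2+\frac{2b}{R(y)}\|x-y\|^2\Big)\Big(\frac1h+\frac{R(y)}{2b}\Big).$$
Let $B=\sum_{y\text{ outer}}\Delta(y)=\psi_P\sum_x\omega(x)$. Averaging over $x$ with weights $\psi_P\omega(x)/B$ yields
$$\mathrm d(y,C)^2G_y\le\frac{\Delta(y)}B\Big(2\psi_Pb-\sum_{x\text{ inner}}\mathrm d(x,C)^2G_x\Big).$$
Now sum over the outer points $y$. $\square$

A *price* $b$ and a *clock* $h$ are nonnegative functions of $v$ that are nondecreasing in each coordinate. The pair $(b,h)$ is *admissible* at $v$ if
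$$\sum_Qv_Q(b_{-Q}-b)\le0\quad\text{and}\quad\sum_Qv_Q(h-h_{-Q})\ge\max\{b,\ \max_Qb_{-Q}\}.\tag{7}$$

Given such a pair, we assign each covered cluster an *anchor* $y$, initially the center that covered it. An outer anchor is *poor* when $G_y(b,h)\ge b$. A repeat at $x\in P$ becomes the new anchor if the old anchor is poor, or if the old anchor is outer and $x$ is inner. Define
$$\Pi_P=\begin{cases}2\psi_Ph,&P\text{ open},\\ 2\psi_Ph+\min\{b,G_y(b,h)\},&P\text{ covered with anchor }y.\end{cases}$$

**Lemma 5.** *Suppose that $(b,h)$ is admissible at all times before a stopping time $\sigma$. From any time up to $\sigma$, the expected sum of $b$ over the later repeats in $P$ until $\sigma$ is at most the current value of $\Pi_P$.*

*Proof.* Write $\psi=\psi_P$. For a fixed anchor, $\Pi_P$ is nonnegative, nondecreasing, concave and homogeneous of degree one in $(b,h)$. Hence $\Pi_P(b',h')\le\alpha h'+\gamma b'$ for some $\alpha,\gamma\ge0$, with equality at the current $(b,h)$. We can take:

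- $(\alpha,\gamma)=(2\psi,0)$ if $P$ is open;
- $(\alpha,\gamma)=(2\psi+\Delta(y),0)$ if the anchor is inner;
- $(\alpha,\gamma)=(2\psi,1)$ if the anchor is poor;
- the gradient otherwise, for which $\alpha=2\psi+\Delta(y)/(1+z)^2$ with $z=R(y)h/(2b)$.

We show that $\Pi_P$ plus the prices paid so far is a supermartingale. Timeouts, and repeats outside $P$, cannot increase it. Covering a cluster $Q\ne P$ changes it by at most
$$\alpha(h_{-Q}-h)+\gamma(b_{-Q}-b).\tag{8}$$
Let $J$ be the sum over $x\in P$ of $\mathrm d(x,C)^2$ times the change caused by an exact draw at $x$.

If $P$ is open, Lemma 4 gives
$$J\le2\psi\,v_P(h_{-P}-h)+2\psi\,b_{-P}.\tag{9}$$
If $P$ is covered, we claim that
$$J\le\alpha b.\tag{10}$$
For an inner anchor, $J\le b\,\phi_C(P)\le b\,\phi_y(P)=\alpha b$. For a poor anchor, the price paid cancels the term $b$ in $\Pi_P$, and Lemma 4 gives $J\le2\psi b$.

In the remaining case, put $I=\sum_{x\in P}\omega(x)\,\mathrm d(x,C)^2$. Since $y\in C$, we have $I\le R(y)$ and $\phi_C(P)\le\phi_y(P)-R(y)+I$. An inner draw replaces $G_y$ by a nonpositive term. Using $0\le G_y<b$, we get
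$$J\le b\,\phi_C(P)-G_yI\le b\,\phi_y(P)-G_yR(y)=b\Big(2\psi+\Delta(y)\frac{1-z}{1+z}\Big)\le\alpha b.$$

Finally, add the bounds (8), weighted by $v_Q$, to (9) or (10). The total is nonpositive by (7), and $\tau$ times this total bounds the expected change. $\square$

*Proof of Theorem 1.* Take the price $b=a$ and the clock $h=1+\sum_{j=1}^{u-1}1/j$, with $h=0$ when $u=0$. The first condition in (7) follows from (4). For $u\ge2$, the second holds because $a$ and $a_{-Q}$ are at most $U/(u-1)$. For $u=1$ it is immediate.

Initially $h\le2+\ln k$ and $\sum_P\Pi_P\le(2\,\mathrm{OPT}+\Delta(c_1))h$. The average of $\Delta(c_1)$ is zero. After averaging over $c_1$, Lemma 5 and (5) therefore show that the final value of $wa$ has mean at most $(2\ln k+4)\,\mathrm{OPT}$.

Apply Lemma 3 to the whole run with $\kappa=1$, $\Lambda=\lambda$ and $s=t$. The final value of $ta$ has mean at most $(\ln2)/\lambda$. By (1), this averages to $(4\ln2)\,\mathrm{Var}/m$.

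At the end $r=0$, so the cost is $H+wa+ta$. By (6), $H$ contributes at most $5\,\mathrm{OPT}$. $\square$

## B Proof of Theorem 3(i)

Let $\beta$ be large, and put $L=\ln\beta$ and $r_0=\lceil k\sqrt L/\beta\rceil$. Then $\sqrt L/M\le r_0\le k-1$. Implied constants depend only on $M$.

Let $\sigma$ be the first time at which $r\le r_0$ or $\lambda U\le L$. Iterations before $\sigma$ are *early*, and the others are *late*. Up to time $\sigma$, define
$$\theta=1+\sum_{j=r_0}^{u-1}\frac1j.$$
Let $\theta_0$ and $a_0$ be the initial values of $\theta$ and $a$, and put $\Delta_0=\max\{\Delta(c_1),0\}$. Averaging over $c_1$, we have
$$\theta_0\le L+2,\qquad\mathbb E[a_0]\le\frac{2\,\mathrm{Var}}{k-1}=O(\mathrm{OPT}),\qquad\mathbb E[\Delta_0]\le\mathrm{OPT}.\tag{11}$$
The last bound holds because $\Delta(c_1)$ has mean zero and is at least $-\mathrm{OPT}$.

**Early repeats.** Since $F_\lambda$ is convex, a bound on their mean loss would not suffice. We bound the second moment with the same leading constant.

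**Lemma 6.** *At time $\sigma$, let $S$ be a uniformly random set of $w$ open clusters. Given $c_1$,*
$$\mathbb E[v(S)^2]\le e^{6/r_0}\big(2(\theta_0+1)\,\mathrm{OPT}+a_0\big)^2+3\,(2\,\mathrm{OPT}+\Delta_0)\,a_0\theta_0.$$

*Proof.* Before $\sigma$ we have $u>r_0$, so $\theta-\theta_{-Q}=1/(u-1)\le1$ and $\theta_{-Q}\ge1$. We use three pairs of price and clock, each with its own anchors:
$$(a,\ \theta),\qquad\big(a\theta,\ (\theta+1)^2/2\big),\qquad(a_2,\ a\theta).$$
All three satisfy the first condition in (7), by (4). We checked the second condition for the first pair in Appendix A. For the second pair it holds because the clock drops by at least $\theta/(u-1)$. For the third pair,
$$\sum_Qv_Q\big(a\theta-a_{-Q}\theta_{-Q}\big)=\frac{Ua}{u-1}+\Big(\theta-\frac1{u-1}\Big)\frac{\sum_Qv_Q^2-Ua}{u-1}\ge\frac{\sum_Qv_Q^2}{u-1},$$
which suffices. So all three pairs are admissible.

Let $w_P$ count the repeats in $P$. Sampling without replacement gives $\mathbb E_S[v(S)^2]\le w(w-1)a^2+wa_2$. Since $a^2\le a_2$,
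$$\mathbb E_S[v(S)^2]\le\sum_{P\ne P'}w_Pw_{P'}a^2+\sum_Pw_P^2a_2.\tag{12}$$
Let $\chi_P$ indicate that $c_1\in P$, and put $z_P=2\psi_P(\theta_0+1)+\chi_Pa_0$.

*Terms with one cluster.* Write $w_P^2$ as the sum, over the early repeats in $P$, of one plus twice the number of subsequent early repeats in $P$. After each repeat, apply (5) and Lemma 5 for the third pair, whose potential is at most $2\psi_Pa\theta+a_2$. This gives
$$\mathbb E[(w_P^2a_2)_\sigma]\le\mathbb E\sum_{\text{early repeats in }P}(4\psi_P\,a\theta+3a_2).$$
Now apply Lemma 5 from the start, for the second and third pairs:
$$\begin{aligned}\mathbb E[(w_P^2a_2)_\sigma]&\le4\psi_P\big(\psi_P(\theta_0+1)^2+\chi_Pa_0\theta_0\big)+3(2\psi_P+\chi_P\Delta_0)a_0\theta_0\\&\le z_P^2+3(2\psi_P+\chi_P\Delta_0)a_0\theta_0.\end{aligned}\tag{13}$$

*Terms with two clusters.* Use the first pair and put $Z_P=w_Pa+\Pi_P$. Initially $Z_P\le z_P$. In the notation of Lemma 5, $Z_P=\alpha\theta+(\gamma+w_P)a$.

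Before $\sigma$ we have $a>0$. Moreover $a_{-Q}\le a(1+\xi_Q)$, where
$$\xi_Q=\frac{\max\{1-v_Q/a,\,-1\}}{u-1}.$$
The inequality $x\max\{1-x,-1\}\le1-x$ for $x\ge0$ gives $\sum_Qv_Q\xi_Q\le0$.

The *outcome* of an iteration is either a timeout or the cluster that receives the exact draw. We bound the change of $Z_P$ by a function $D_P$ of the outcome.

- For a timeout, or a repeat outside $P$, put $D_P=0$.
- If $Q\ne P$ is covered, put $D_P=-\alpha/(u-1)+(\gamma+w_P)a\xi_Q$. Since $\theta\ge1$, we have $|D_P|\le Z_P/(u-1)$.
- For a repeat in $P$, put $D_P=\alpha a/\phi_C(P)$.
- If $P$ is covered in this iteration, put $D_P=2\psi_P\big(a_{-P}/v_P-1/(u-1)\big)$.

The first two bounds hold surely. The last two hold in conditional mean, by (10) and (9). As in Lemma 5, $\mathbb E[D_P]\le0$. The last outcome has probability $\tau v_P$, and since $\tau U\le1$ it satisfies
$$\tau v_P|D_P|=\frac{2\psi_P\,\tau\,|U-2v_P|}{u-1}\le\frac{Z_P}{u-1}.$$

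Let $P\ne P'$. For each outcome, at least one of the bounds $D_P$ and $D_{P'}$ holds surely. Both processes are nonnegative, so the expected new value of $Z_PZ_{P'}$ is at most
$$\mathbb E[(Z_P+D_P)(Z_{P'}+D_{P'})]\le Z_PZ_{P'}+\mathbb E[D_PD_{P'}].$$
The product $D_PD_{P'}$ vanishes unless an open cluster becomes covered. Covering $P$, covering $P'$, and covering some other cluster each contribute at most $Z_PZ_{P'}/(u-1)^2$. Since $u\ge r$, the expected product grows by a factor of at most $1+3/(r-1)^2$ per iteration. As $\sum_{r>r_0}(r-1)^{-2}\le2/r_0$,
$$\mathbb E[(w_Pw_{P'}a^2)_\sigma]\le\mathbb E[(Z_PZ_{P'})_\sigma]\le e^{6/r_0}z_Pz_{P'}.\tag{14}$$
Substituting (13) and (14) into (12) proves the lemma. $\square$

*Proof of Theorem 3(i).* The final cost is
$$H+(w-w_\sigma)\,a+(w_\sigma+t)\,a,\tag{15}$$
where unmarked quantities are taken at the end. The first term has mean at most $5\,\mathrm{OPT}$.

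*Late repeats.* By (5), the mean of the second term is at most the expected sum of $a\tau H$ over the late iterations. We have $a\tau\le1/r$ and $\tau H\le1$. Bound the summand by $\tilde H/r$ while $r>r_\sigma/L^2$, and by $a$ afterwards. Both $\tilde H$ and $a$ are supermartingales. Given the history at $\sigma$, the sum therefore has mean at most
$$(1+2\ln L)\,\tilde H_\sigma+r_\sigma a_\sigma/L^2.$$
The definition of $\sigma$ gives $r_\sigma a_\sigma\le L/\lambda+r_0a_\sigma$. Averaging with (1), (6) and (11), the second term of (15) has mean
$$O\big(\ln L\cdot\mathrm{OPT}+\mathrm{Var}/(mL)\big).\tag{16}$$

*Early timeouts.* Before $\sigma$ we have $\delta\le e^{-\lambda U}\le e^{-L/2}e^{-\lambda U/2}$. Lemma 3 with $\kappa=e^{-L/2}$, $\Lambda=\lambda/2$ and $s=t$ gives
$$\mathbb E[(ta)_\sigma]\le2e^{-L/2}/\lambda.\tag{17}$$
This averages to $O(\mathrm{Var}/(mL))$ over $c_1$.

*The main term.* Apply Lemma 3 from $\sigma$ to the end, with $\kappa=1$, $\Lambda=\lambda$ and $s=w_\sigma+t$. Split its random set at random into a set $S$ of size $w_\sigma$ and a set of size $t_\sigma$. The function $F_\lambda$ is $1$-Lipschitz, and concave in the square of its argument. Given $c_1$, the third term of (15) therefore has mean at most
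$$\mathbb E[F_\lambda(v(S))]+\mathbb E[(ta)_\sigma]\le F_\lambda\Big(\sqrt{\mathbb E[v(S)^2]}\Big)+\mathbb E[(ta)_\sigma].$$

Put $z=2L\cdot\mathrm{OPT}$. Lemma 6 and $1/r_0=O(1/\sqrt L)$ give
$$\sqrt{\mathbb E[v(S)^2]}\le z+O\Big(\sqrt L\,\mathrm{OPT}+a_0+\sqrt{(\mathrm{OPT}+\Delta_0)\,a_0L}\Big).$$
By (11) and Cauchy-Schwarz, the error term averages to $O(\sqrt L\,\mathrm{OPT})$ over $c_1$.

It remains to average $F_\lambda(z)$ over $c_1$. Put $\lambda_1=m/(2\,\mathrm{Var})$. By (1), $\lambda\le\lambda_1$ and $\mathbb E[1/\lambda]=2/\lambda_1$. Since $F_\lambda(z)-(\ln2)/\lambda$ is nondecreasing in $\lambda$,
$$\mathbb E[F_\lambda(z)]\le F_{\lambda_1}(z)+\frac{\ln2}{\lambda_1}\le\rho(m,\beta)\,\mathrm{OPT}.$$
The last step uses $\lambda_1\ge\lambda_0/\mathrm{OPT}$ and (2). Combining this with (15), (16) and (17), we obtain
$$\frac{\mathbb E[\phi_C(\mathcal X)]}{\mathrm{OPT}}\le\rho(m,\beta)+O\Big(\sqrt L+\frac\beta{mL}\Big).$$
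Since $\rho\ge\max\{2L,\ 2\beta/m\}$, the error term is $O(\rho/\sqrt L)$. $\square$
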